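# Provable Privacy with Near-Duplicate Removal: A Constant Factor Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing near-duplicates before running a Differentially Private (DP) algorithm can destroy its guarantee, since one record may decide the fate of many others. Hu, Sanyal and Schölkopf bound the loss through the sensitivity of the deduplication step, which can be linear in the dataset size $n$. We determine the optimal loss, up to an absolute constant, for rules that keep a maximal set of records containing no near-duplicate pair. For every $\varepsilon>0$, we construct a randomized rule that turns every $\varepsilon$-DP algorithm into an $O(\varepsilon)$-DP pipeline. The guarantee has no additive term, holds for all datasets and all symmetric near-duplicate relations, and extends to $(\varepsilon,\delta)$-DP. The rule depends on $\varepsilon$ and takes exponential time, and our constant is very large. We also prove three limits for such rules. Deterministic rules lose a factor $\Omega(n)$, rules that do not know $\varepsilon$ lose $\Omega(\log n)$, and Rényi guarantees that are linear in the order lose $\Omega(n^2)$.

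## 1 Introduction

Training corpora are routinely deduplicated to reduce memorization [Kandpal et al., 2022]. When the learner is differentially private, this step is hazardous. Being a near-duplicate is not a transitive relation, so a single inserted record can displace many records that do not resemble each other. Debenedetti et al. [2023] turned this effect into an attack on DP-SGD.

Hu, Sanyal and Schölkopf [2024] developed a framework that accounts for such non-private pre-processing. Suppose that one input record affects at most $\Delta_\infty$ output records. Their bound for deduplication followed by an $\varepsilon$-DP Laplace mechanism is then $\varepsilon(1+\Delta_\infty)$. Since $\Delta_\infty$ can be of order $n$, they either restrict the collection of datasets or use Propose-Test-Release to refuse unfavourable inputs.

The obvious repairs fail. Every deterministic rule that keeps a maximal duplicate-free set has linear sensitivity. Every randomized one has a pair of neighbouring inputs on which, under any coupling, $\Omega(n)$ records change with probability $\Omega(1/n)$ [Censor-Hillel et al., 2016]. Coupling the outputs and applying group privacy therefore cannot give a useful guarantee with $\delta\ll 1/n$. This leaves the following question.

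> *Can every dataset be fully deduplicated while the privacy parameter of every subsequent algorithm grows by only a constant factor?*

We show that it can, however small the privacy parameter is.

1. For each $\varepsilon$, we construct an exponential-time rule that makes every $\varepsilon$-DP algorithm into an $O(\varepsilon)$-DP pipeline (Theorem 1). The rule never refuses, never alters a record, and never relaxes the duplicate threshold. The order of the bound is optimal.
2. We prove a multiplicative stability theorem for the random greedy independent set on graphs in Shearer's region of the Lovász Local Lemma (Theorem 2). As a by-product, shuffling and scanning the data costs only a factor of two when each record has at most $c/\varepsilon$ near-duplicates, for a small absolute constant $c$ (Corollary 1).
3. We show that a constant factor requires both randomness and knowledge of $\varepsilon$, and that it is impossible for Rényi DP at all orders simultaneously (Theorem 3).

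**Related Work.** Apart from Hu et al. [2024], the closest work is that of Censor-Hillel, Haramaty and Karnin [2016]. They show that inserting a vertex changes the random greedy maximal independent set in at most one vertex in expectation. This controls expectations of Lipschitz functions. Pure DP requires control of their exponential moments, and random greedy alone fails this requirement on a star. Our lower bounds use their chain of complete bipartite graphs. Our induction conditions on the first vertex in the order, as Shaikh [2026] does for the additive statement.

Aden-Ali et al. [2026] give a fast randomized projection onto bounded-degree graphs that composes with node-private algorithms. Like us, they compare output distributions and avoid worst-case sensitivity. Their projection selects edges, allows slack in the degree bound, and gives approximate DP. Yoshida and Zhang [2025] use Gibbs distributions to obtain matchings of low expected sensitivity. We are not aware of earlier published work giving a constant-factor privacy guarantee for near-duplicate removal on arbitrary datasets.

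Our first stage is in the spirit of the exponential mechanism [McSherry and Talwar, 2007]. Its weights come from the polynomial of Shearer [1985], studied in depth by Scott and Sokal [2005]. The fixed-point equation in our analysis is of the type used by Kotecký and Preiss [1986].

## 2 Preliminaries

### 2.1 Differential privacy

A dataset is a finite set of records. Records carry identifiers, so their values may repeat. Two datasets are *neighbours* if one is obtained from the other by deleting a record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(S)\in O]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$$
for all neighbours $S,S'$ and all events $O$. We write $\varepsilon$-DP when $\delta=0$. The algorithm is $(\alpha,\rho)$-RDP if the Rényi divergence $D_\alpha(\mathcal A(S)\|\mathcal A(S'))$ is at most $\rho$ for all neighbours [Mironov, 2017].

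Hu et al. use replacement neighbours and represent a removed record by a blank. An algorithm that is private under changes to one such slot is private in our sense. A replacement is a deletion followed by an insertion, so our pure DP upper bounds hold in their convention after doubling.

### 2.2 Deduplication rules

Fix any symmetric *near-duplicate* relation on records, such as $\|x-x'\|_2\le r$. It makes each dataset into a graph, and we identify the two. We write $N(v)$ for the neighbours of $v$, and put $N[v]=N(v)\cup\{v\}$ and $N[J]=\bigcup_{v\in J}N[v]$. All subgraphs are induced.

**Definition 1.** A *deduplication rule* $\pi$ maps each dataset $S$ to a possibly random maximal independent set $\pi(S)\subseteq S$. That is, no two kept records are near-duplicates, and every discarded record has a near-duplicate that is kept.

The rule of Hu et al. collapses only *good clusters*, which are balls of radius $r$ around a record that gain no records when the radius is tripled. At threshold $2r$, a good cluster is a clique component of the graph. Every rule in Definition 1 then keeps exactly one of its records, and also deduplicates the rest of the dataset.

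The *random greedy* rule scans the records in uniformly random order and keeps each one that has no previously kept neighbour.

## 3 Main Results

We first isolate the property of a rule that privacy needs, and then construct a rule that has it.

### 3.1 Multiplicative stability

Let $\mathcal F_\varepsilon$ be the class of positive functions $f$ on datasets with $|\log f(I)-\log f(I')|\le\varepsilon$ for all neighbours $I,I'$.

**Definition 2.** A rule $\pi$ is *$(\varepsilon,\widehat\varepsilon)$-stable* if, for all neighbours $S,S'$ and all $f\in\mathcal F_\varepsilon$,
$$\mathbb E f(\pi(S))\le e^{\widehat\varepsilon}\,\mathbb E f(\pi(S')).$$

**Lemma 1.** *If $\pi$ is $(\varepsilon,\widehat\varepsilon)$-stable and $\mathcal A$ is $(\varepsilon,\delta)$-DP, then $\mathcal A\circ\pi$ is $\big(\widehat\varepsilon,\frac{e^{\widehat\varepsilon}-1}{e^\varepsilon-1}\delta\big)$-DP.*

*Proof.* For an event $O$ and any $c>\delta/(e^\varepsilon-1)$, the function $f(I)=\mathbb P[\mathcal A(I)\in O]+c$ belongs to $\mathcal F_\varepsilon$. Apply stability and let $c$ decrease to $\delta/(e^\varepsilon-1)$. ∎

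### 3.2 Privacy of deduplicated DP pipelines

Shearer's polynomial of a graph $H$ is
$$Q_H(p)=\sum_{J\subseteq H\text{ independent}}\ \prod_{u\in J}(-p_u).$$
Given $\lambda>0$, call $H$ *admissible* if $Q_H>0$ on the cube $[0,\lambda]^H$. Since $Q_H$ is multi-affine, this holds exactly when $Q_{H'}(\lambda\mathbf 1)>0$ for every subgraph $H'$. In particular, subgraphs of admissible graphs are admissible. Define
$$\Psi(H)=\begin{cases}Q_H(\lambda\mathbf 1)&\text{if $H$ is admissible},\\ 0&\text{otherwise}.\end{cases}$$
The graph with no vertices has $\Psi=1$. Throughout, $C=6e\cdot10^{12}$. We have not tried to optimize it.

> **Algorithm 1: the rule $\pi_\varepsilon$ on a dataset $G$**
>
> 1. Set $\beta=\min\{1,C\varepsilon\}$ and $\tau=\beta e^{\varepsilon}$. Set $\lambda=\beta/3$ if $\beta<1$, and $\lambda=1$ otherwise.
> 2. Sample an independent set $J\subseteq G$ with probability proportional to $\tau^{|J|}\,\Psi(G-N[J])^2$.
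> 3. Run random greedy on $G-N[J]$, and return the union of its output with $J$.

Every maximal $J$ has positive weight, so Step 2 is well defined. The output is always a maximal independent set. Direct enumeration takes $2^{O(n)}$ arithmetic operations.

**Theorem 1.** *Let $\varepsilon>0$ and $\delta\ge0$. For every near-duplicate relation and every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$, the pipeline $\mathcal A\circ\pi_\varepsilon$ is $(\widehat\varepsilon,\widehat\delta)$-DP, where*
$$\widehat\varepsilon=\log\big(1+\min\{1,C\varepsilon\}\,e^{2\varepsilon}\big)\le(C+2)\varepsilon,\qquad \widehat\delta=\frac{e^{\widehat\varepsilon}-1}{e^\varepsilon-1}\,\delta\le Ce^{2\varepsilon}\delta .$$
*Conversely, suppose that some two records are near-duplicates. Then every deduplication rule admits an $\varepsilon$-DP algorithm whose pipeline has pure DP parameter at least $\log\frac{1+e^{2\varepsilon}}2\ge\varepsilon$.*

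*Proof sketch.* Write $\mathbb Ef(\pi_\varepsilon(G))=Z_G(f)/Z_G(1)$, where $Z_G$ sums over $J$ with unnormalized weights. Insert a vertex $v$. If $v$ survives in $G-N[J]$, the weight of $J$ decreases, possibly to zero. The deletion recurrence for Shearer's polynomial shows that the new set $J\cup\{v\}$ makes up for this loss, so $Z_G(f)$ is monotone in $G$. Monotonicity then bounds the total contribution of the new sets by $\beta e^{2\varepsilon}Z_{G-v}(f)$. The argument needs the greedy stage to vary no faster than $\Psi$ does. This is Theorem 2, the main technical step. The full proof is in Appendix C. ∎

**Comparison with the sensitivity analysis.** The factor $1+\Delta_\infty$ of Hu et al. can be linear in $n$ even when all clusters are tiny. For $r\le1/10$, take two copies of each of $2.5r\mathbf e_1,\dots,2.5r\mathbf e_k$, together with the record $-\mathbf e_1$. Each pair is a good cluster. After $-\mathbf e_1$ is replaced by the origin, none is. The output of their rule therefore changes in at least $k$ records. This also shows that the formula in their Section 4.1, which equates $\Delta_\infty$ with twice the size of the largest good cluster, needs an additional assumption. Theorem 1 has no dependence on $n$, the dimension or the cluster structure.

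## 4 Privacy Guarantees of Random Greedy Deduplication

Let $V_H(f)$ be the expectation of $f$ on the output of random greedy on $H$. Random greedy is not stable in general. On a star with $k$ leaves it discards all the leaves with probability $1/(k+1)$, whereas without the centre it keeps them all. The function $f(I)=\exp(-\varepsilon\cdot\#\{\text{leaves in }I\})$ then forces $\widehat\varepsilon\ge k\varepsilon-\log(k+1)$.

On admissible graphs, however, Shearer's polynomial controls the effect of each vertex.

**Theorem 2.** *Let $\lambda=C\varepsilon/3$. For every admissible graph $H$, every $v\in H$ and every $f\in\mathcal F_\varepsilon$,*
$$\left|\log\frac{V_H(f)}{V_{H-v}(f)}\right|\le\log\frac{\Psi(H-v)}{\Psi(H)} .$$

*Proof sketch.* Condition on the first vertex scanned. If it is a neighbour of $v$, the runs on $H$ and $H-v$ merge. If it is $v$, the single discrepancy is replaced by $\deg(v)$ discrepancies. These effects balance to first order in $\varepsilon$, leaving no room for the bias that $f$ introduces. We gain room from the other vertices, whose selection thins out the neighbourhood of $v$. Appendix B constructs a potential that records this gain, and proves that admissible graphs thin out quickly even under the bias. ∎

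**Corollary 1.** *There is an absolute constant $c>0$ with the following property. Over the collection of datasets in which each record has at most $c/\varepsilon$ near-duplicates, random greedy followed by any $\varepsilon$-DP algorithm is $2\varepsilon$-DP.*

This guarantee is conditional on the collection, like those in Section 4 of Hu et al. It uses a rule that runs in linear time given the graph.

## 5 Limits of Unconditional Privacy Guarantees

Algorithm 1 is randomized and depends on $\varepsilon$, and Theorem 1 is not stated for RDP. The next theorem explains each of these restrictions.

**Theorem 3.** *Let $n=2k\ge4$. There are $n$ records in the Euclidean unit ball and a distance threshold with the following property. For every deduplication rule $\pi$ on subsets of these records, there is a statistic $F(I)=\sum_{x\in I}g(x)$, with $g$ being $1$-Lipschitz and $[0,1]$-valued, such that the mechanisms $\mathcal M_L^\varepsilon=F+\mathrm{Lap}(1/\varepsilon)$ and $\mathcal M_G^\varepsilon=F+\mathcal N(0,1/\varepsilon^2)$ satisfy:*

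1. *If $\pi$ is deterministic and $\mathcal M_L^\varepsilon\circ\pi$ is $(\widehat\varepsilon,1/4)$-DP, then $\widehat\varepsilon\ge n\varepsilon/4-\log2$.*
2. *If $\mathcal M_L^\varepsilon\circ\pi$ is $K\varepsilon$-DP for every $\varepsilon\in(0,1]$, then $K\ge\lfloor\log_4k\rfloor/8$.*
3. *If $\mathcal M_G^\varepsilon\circ\pi$ is $(\alpha,K\alpha\varepsilon^2)$-RDP for all sufficiently large $\alpha$, then $K\ge n^2/8$.*

Part 1 is the deterministic lower bound of Censor-Hillel et al., translated to privacy. Part 3 concerns the form of the Gaussian guarantee of Hu et al., namely $1.05\alpha\varepsilon^2(1+\Delta_\infty^2)$ for all $\alpha\ge11$. No rule in Definition 1 can improve the worst-case order $n^2$ of such a guarantee. The proofs, in Appendix D, use the exact threshold in Definition 1.

## 6 Conclusion

For a known budget $\varepsilon$, the optimal privacy parameter of a deduplicated pipeline is $\Theta(\varepsilon)$, with no assumption on the data. This is a statement about what is possible. Algorithm 1 is impractical because of its running time and its constant. We leave open whether a polynomial-time rule can achieve a constant factor on all datasets, and whether the logarithmic lower bound is tight for rules that do not know the budget.

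## Appendix A: Proofs regarding admissible graphs (Section 3.2)

When $H-v$ is admissible, define $R_{H,v}=Q_{H-N[v]}/Q_{H-v}$ on the cube. Splitting the independent sets according to whether they contain $v$ gives
$$Q_H=Q_{H-v}\,(1-p_vR_{H,v}).\tag{1}$$
For a vertex $v$ with neighbours $u_1,\dots,u_d$, we write $H_i=H-\{v,u_1,\dots,u_{i-1}\}$.

The following fact is standard [Shearer, 1985; Scott and Sokal, 2005]. We include its short proof.

**Lemma A.** *If $H-v$ is admissible, then on the cube $R_{H,v}$ is at least $1$ and is nondecreasing in every coordinate. Moreover,*
$$\Psi(H)=\Psi(H-v)\,\big(1-\lambda R_{H,v}(\lambda\mathbf 1)\big)_+ .$$

*Proof.* Telescoping (1) gives
$$R_{H,v}=\prod_{i=1}^d\big(1-p_{u_i}R_{H_i,u_i}\big)^{-1}.\tag{2}$$
Each factor is positive because $H_i$ is admissible. By induction on $|H|$, each factor is at least $1$ and nondecreasing. If $\lambda R_{H,v}(\lambda\mathbf 1)<1$, then (1) is positive on the whole cube, so $H$ is admissible. Otherwise $Q_H(\lambda\mathbf 1)\le0$, so it is not. ∎

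Next we attach weights to the vertices. Put $\mu=\lambda/e$. For a subgraph $H'\subseteq H$, start from the zero vector and iterate
$$x_u\ \leftarrow\ \mathbf 1\{u\in H'\}\;\mu\exp\Big(\sum_{w\in N(u)}x_w\Big).\tag{3}$$
The iterates increase to a limit $x(H')$, which is nondecreasing in $H'$. A *supersolution* is a nonnegative vector that (3) does not increase in any coordinate. Every supersolution bounds all the iterates. If one exists, then $x(H')$ is a finite fixed point.

**Lemma 2.** *If $H$ is admissible, then $x_v(H)\le\log\big(\Psi(H-v)/\Psi(H)\big)$ for every $v\in H$.*

*Proof.* Let $L=-\log Q_H$. By Lemma A, the derivative
$$\partial_vL=\frac{Q_{H-N[v]}}{Q_H}=\frac{R_{H,v}}{1-p_vR_{H,v}}$$
is positive and nondecreasing in every coordinate. Define
$$\gamma_v(t)=\lambda\,\partial_vL(t\lambda\mathbf 1),\qquad \xi_v=\int_0^1(1-t)\gamma_v(t)\,dt .$$

The quantity $\log(\gamma_v(t)/\lambda)$ equals the increase of $L$ when the coordinates in $N[v]$ rise together from $0$ to $t\lambda$, with all other coordinates held at $t\lambda$. Monotonicity of the derivatives gives
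$$\log\gamma_v(t)\ge\log\lambda+\sum_{u\in N(v)}\int_0^t\gamma_u(t')\,dt'.$$
Integrate over $t\in[0,1]$ and apply Jensen's inequality, as in the proof of the Pólya–Knopp inequality:
$$\log\xi_v\ge\int_0^1\log(1-t)\,dt+\int_0^1\log\gamma_v(t)\,dt\ge-1+\log\lambda+\sum_{u\in N(v)}\xi_u .$$
Thus $\xi$ is a supersolution. With $R=R_{H,v}(\lambda\mathbf 1)$, we conclude that
$$x_v(H)\le\xi_v\le\int_0^1\frac{\lambda R}{1-t\lambda R}\,dt=-\log(1-\lambda R)=\log\frac{\Psi(H-v)}{\Psi(H)}.\qquad∎$$

## Appendix B: Proofs for random greedy (Section 4)

In this appendix $\lambda=C\varepsilon/3$, $\theta=10^{-12}$ and $\kappa=5\cdot10^{-7}$. Thus $\varepsilon=\theta\mu/2$. Fix a nonempty admissible graph $H$. Its existence forces $\mu<\lambda<1$.

### B.1 The potential and its drift

For $u\in H'\subseteq H$, let $d_u(H')$ be the degree of $u$ in $H'$, and define
$$\mathbf 1_u(H')=1,\qquad s_u(H')=\sum_{w\in N(u)}x_w(H'),\qquad y_u(H')=e^{s_u(H')}-1 .$$
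Set all four quantities to zero when $u\notin H'$. They are nondecreasing in $H'$, and
$$x_u=\mu(\mathbf 1_u+y_u),\qquad \mu d_u\le s_u\le y_u .$$
Our potential is
$$\phi_u=\varepsilon\big(\mathbf 1_u+\sqrt{\mu d_u}+\kappa\sqrt{y_u}\big).$$
Since $1+2\sqrt y\le2(1+y)$, on every subgraph we have
$$\phi_u\le\theta x_u.\tag{4}$$

When one of these functions appears as a number, it is evaluated at $H$. Call $(z_w)_{w\in H}$ *valid rates* if all $z_w\ge0$ and
$$z_w\ge1-4\theta y_w\quad\text{for every non-isolated }w.\tag{5}$$
Write $z(A)=\sum_{w\in A}z_w$. The *drift* of a function $g$ on the subgraphs of $H$ is
$$\mathcal Dg=\sum_{w\in H}z_w\big(g(H)-g(H-N[w])\big).$$
It is linear in $g$, and nonnegative when $g$ is nondecreasing. Since $s_u(H')\le\sum_{w\in N(u)}x_w(H')$, with equality at $H'=H$,
$$\mathcal Ds_u\ge\sum_{w\in N(u)}\mathcal Dx_w.\tag{6}$$

Condition (5) allows vertices of large weight to have rate zero. The next lemma shows that the weights decay nonetheless.

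**Lemma 3.** *For valid rates, $\mathcal Dx_u\ge y_u/200$ for every $u\in H$.*

*Proof.* Call $w$ *light* if $s_w<2$, and *heavy* otherwise. A non-isolated light vertex has $x_w<e^2\mu$ and $z_w\ge1/2$. Let $\Gamma$ be the set of vertices whose light neighbours have total $x$-weight at least $1/2$. Each $a\in\Gamma$ has at least $1/(2e^2\mu)$ light neighbours, so
$$z(N(a))\ge\frac1{30\mu}.\tag{7}$$

*Step 1: a positive expansion.* Consider the functions of the form $g(H')=\sum_{A\subseteq H'}c(A)$ with all $c(A)\ge0$. This class contains the nonnegative constants and each $\mathbf 1_u$, and it is closed under sums and products. It is also closed under finite-valued pointwise limits, because $c$ depends linearly on $g$ by Möbius inversion. Hence it is closed under exponentiation, and by (3) it contains $x_u$.

Let $c$ be the coefficients of $x_u$. A set $A$ lies in $H-N[w]$ exactly when $w\notin N[A]$. By (7),
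$$\mathcal Dx_u=\sum_{A\subseteq H}c(A)\,z(N[A])\ge\frac1{30\mu}\sum_{A\cap\Gamma\ne\emptyset}c(A)=\frac{x_u(H)-x_u(H-\Gamma)}{30\mu}.\tag{8}$$

*Step 2: heavy vertices.* Define $\tilde x_w=0$ for $w\in\Gamma$. Outside $\Gamma$, define $\tilde x_w=x_w$ for light $w$ and $\tilde x_w=x_w/2$ for heavy $w$. We claim that $\tilde x$ is a supersolution for $H-\Gamma$.

At light vertices this follows from $\tilde x\le x$. At a heavy vertex outside $\Gamma$, the heavy neighbours carry weight more than $3/2$. Passing from $x$ to $\tilde x$ therefore lowers the exponent in (3) by more than $3/4>\log2$, which proves the claim.

It follows that $x_u(H-\Gamma)\le x_u/2$ for every heavy $u$. Then (8) gives
$$\mathcal Dx_u\ge\frac{x_u}{60\mu}\ge\frac{y_u}{60}.$$

*Step 3: light vertices.* Every non-isolated $w$ satisfies $z_w+\mathcal Dx_w\ge x_w/(60\mu)$. For heavy $w$ this is Step 2, and for light $w$ it follows from $1/2\ge e^2/60$. Also $\mathcal Dy_u\ge\mathcal Ds_u$, since $e^s-1$ has slope at least $1$. By (6),
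$$\mathcal Dx_u=\mu\,z(N[u])+\mu\,\mathcal Dy_u\ge\mu\sum_{w\in N(u)}(z_w+\mathcal Dx_w)\ge\frac{s_u}{60}.$$
For light $u$, convexity gives $y_u\le\frac{e^2-1}2s_u\le3.2\,s_u$, and the lemma follows. ∎

**Lemma 4.** *Let $v$ have neighbours $u_1,\dots,u_d$ with $d\ge1$, and let $\sigma=\varepsilon+\sum_i\phi_{u_i}(H_i)$. For valid rates with $z_v=1$,*
$$\mathcal D\phi_v\ge e^\sigma-1 .$$

*Proof.* Put
$$m=\mu d,\qquad Y=\frac1d\sum_iy_{u_i},\qquad s=s_v=m(1+Y),$$
$$\omega=\frac{\sqrt{e^s-1}}{s},\qquad M=\omega\big(Y+\min\{1,s\}\big).$$
From $e^s-1\ge\max\{s,s^2,s^3/6\}$ we obtain
$$\omega\ge\max\{1/\sqrt s,\ 1,\ \sqrt s/3\}.\tag{9}$$
By (5), $z(N(v))\ge d(1-4\theta Y)$. We compare each of the three terms of $\mathcal D\phi_v/\varepsilon$ with the corresponding part of $\sigma/\varepsilon$, and then bound $e^\sigma-1-\sigma$.

*The constant term.* Since $\mathcal D\mathbf 1_v=1+z(N(v))$,
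$$\mathcal D\mathbf 1_v-(1+d)\ge-4\theta dY\ge-4\theta dM.\tag{10}$$

*The degree term.* Let $b_i=|N(u_i)\setminus N[v]|$. Deleting $N[w]$ for $w\in N(v)$ lowers $\sqrt{d_v}$ by $\sqrt d$. For $w\notin N[v]$, it lowers $\sqrt{d_v}$ by at least $|N(w)\cap N(v)|/(2\sqrt d)$. By (5) and $y_w\le x_w/\mu$,
$$\sum_{w\notin N[v]}z_w\,|N(w)\cap N(v)|=\sum_i z\big(N(u_i)\setminus N[v]\big)\ge\sum_ib_i-\frac{4\theta}\mu\sum_is_{u_i}.$$
Moreover, $\sum_is_{u_i}\le d\log(1+Y)\le dY/\sqrt{1+Y}$, by concavity and the inequality $t\le2\sinh(t/2)$. Hence
$$\mathcal D\sqrt{\mu d_v}\ge d\sqrt m\,(1-4\theta Y)+\frac{\sqrt\mu}{2\sqrt d}\sum_ib_i-\frac{2\theta dY}{\sqrt s}.$$
On the other hand, $d_{u_i}(H_i)\le b_i+d-i$. Using $\sqrt t\le(t+d)/(2\sqrt d)$,
$$\sum_i\sqrt{\mu d_{u_i}(H_i)}\le\frac{\sqrt\mu}{2\sqrt d}\sum_ib_i+\frac34d\sqrt m .$$
Subtracting, and using $m\le s$ and (9), gives
$$\mathcal D\sqrt{\mu d_v}-\sum_i\sqrt{\mu d_{u_i}(H_i)}\ge d\Big(\frac{\sqrt m}4-14\theta M\Big).\tag{11}$$

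*The weight term.* For $0\le s'\le s$, convexity gives $e^{s'}-1\le(s'/s)(e^s-1)$. Therefore
$$\sqrt{e^s-1}-\sqrt{e^{s'}-1}\ge\sqrt{e^s-1}\,\big(1-\sqrt{s'/s}\big)\ge\frac\omega2(s-s'),$$
and so $\mathcal D\sqrt{y_v}\ge\frac\omega2\mathcal Ds_v$.

By (6) and Lemma 3, $\mathcal Ds_v\ge dY/200$. If $Y<1$, we also have $\mathcal Ds_v\ge s\,z(N(v))\ge sd/2$. Use the first bound when $Y\ge1$ and the average of the two otherwise. In both cases $\mathcal Ds_v\ge d(Y+\min\{1,s\})/400$. Monotonicity and Cauchy–Schwarz give $\sum_i\sqrt{y_{u_i}(H_i)}\le d\sqrt Y$. Thus
$$\mathcal D\sqrt{y_v}-\sum_i\sqrt{y_{u_i}(H_i)}\ge d\Big(\frac M{800}-\sqrt Y\Big).\tag{12}$$

*The nonlinear remainder.* By (4) and $s\ge\mu$, we have $\sigma\le\varepsilon+\theta s\le2\theta s$. Since $\varepsilon d=\theta m/2$,
$$\frac{e^\sigma-1-\sigma}{\varepsilon d}\le\frac{\sigma^2e^\sigma}{\theta m}\le4\theta s(1+Y)e^{2\theta s}\le4\theta\max\{1,s\}\,e^{2\theta s}\big(Y+\min\{1,s\}\big).$$
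We claim that $\max\{1,s\}e^{2\theta s}\le5\omega$. For $s\le1$ this follows from $\omega\ge1$. For $s\ge1$ it follows from $\omega\ge3e^{s/2}/(4s)$, $2\theta\le0.1$ and $s^2e^{-0.4s}\le25/e^2<3.4$. Hence
$$e^\sigma-1-\sigma\le20\,\theta M\varepsilon d.\tag{13}$$

*Combining the bounds.* Add (10), (11) and $\kappa$ times (12), and use (13):
$$\frac{\mathcal D\phi_v-(e^\sigma-1)}{\varepsilon d}\ge\frac{\sqrt m}4+\Big(\frac\kappa{800}-38\theta\Big)M-\kappa\sqrt Y\ge\frac{\sqrt m}4+\frac{\kappa\omega Y}{1000}-\kappa\sqrt Y .$$
If $Y\ge10^6$, the right side is nonnegative because $\omega\ge1$. Otherwise $\omega\ge1/\sqrt s\ge1/(1001\sqrt m)$. By the AM–GM inequality, the first two terms then sum to at least $\sqrt{\kappa Y/1001000}\ge\kappa\sqrt Y$. ∎

### B.2 Proof of Theorem 2

Write $f_J(I)=f(I\cup J)$ and $f_w=f_{\{w\}}$. These functions belong to $\mathcal F_\varepsilon$ whenever $f$ does. We prove by induction on $|H|$, simultaneously for all $v\in H$ and all $f\in\mathcal F_\varepsilon$, that
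$$\left|\log\frac{V_H(f)}{V_{H-v}(f)}\right|\le\phi_v(H).\tag{14}$$
The theorem then follows from (4) and Lemma 2.

If $v$ is isolated, then $V_H(f)=V_{H-v}(f_v)$ and $\phi_v=\varepsilon$, so (14) holds. Suppose that $v$ is not isolated, and put $G=H-v$. Conditioning on the first vertex scanned gives
$$|H|\,V_H(f)=\sum_{w\in H}V_{H-N[w]}(f_w).\tag{15}$$
Define $z_v=1$, and $z_w=V_{G-N[w]}(f_w)/V_G(f)$ for $w\in G$. Applying (15) to $G$ shows that $\sum_{w\in H}z_w=|H|$.

*The rates are valid.* Let $w\ne v$ be non-isolated in $H$. Delete the vertices of $N[w]\cap G$ from $G$ one at a time. The induction hypothesis, (4) and monotonicity of $x$ give
$$\log z_w\ge-\varepsilon-\theta(x_w+s_w).$$
Here $\mu\le s_w\le y_w$, so $\varepsilon\le\theta y_w$ and $x_w=\mu+\mu y_w\le2y_w$. Thus $z_w\ge e^{-4\theta y_w}$, which implies (5).

*The terms of (15).* Abbreviate $\phi=\phi_v(H)$ and $\phi^w=\phi_v(H-N[w])$. For $w\ne v$,
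$$z_we^{-\phi^w}\le\frac{V_{H-N[w]}(f_w)}{V_G(f)}\le z_we^{\phi^w}.$$
For $w\notin N[v]$ this is the induction hypothesis. For $w\in N(v)$ it holds because $H-N[w]=G-N[w]$ and $\phi^w=0$. For $w=v$, deleting $u_1,\dots,u_d$ from $G$ in turn shows that the ratio lies in $[e^{-\sigma},e^\sigma]$, with $\sigma$ as in Lemma 4.

*Upper bound.* We have $\phi^v=0$ and $e^\phi-e^{\phi^w}\ge\phi-\phi^w$. By Lemma 4,
$$|H|\frac{V_H(f)}{V_G(f)}\le\sum_{w\in H}z_we^{\phi^w}+e^\sigma-1\le|H|e^\phi-\mathcal D\phi_v+e^\sigma-1\le|H|e^\phi .$$

*Lower bound.* Using $e^t\ge1+t$ and $\mathcal D\phi_v\ge e^\sigma-1\ge\sigma$,
$$|H|e^\phi\frac{V_H(f)}{V_G(f)}\ge\sum_{w\ne v}z_we^{\phi-\phi^w}+e^{\phi-\sigma}\ge|H|+\mathcal D\phi_v-\sigma\ge|H|.$$
This proves (14). ∎

### B.3 Proof of Corollary 1

Take $c=3/(4C)$, so that the maximum degree $\Delta$ of a dataset in the collection satisfies $\lambda\Delta\le1/4$. If $\Delta=0$, no record is removed and the claim is immediate. Otherwise $\lambda\le1/4$. Induction using (2) and Lemma A shows that every subgraph is admissible, with all ratios $R\le(1-2\lambda)^{-\Delta}\le2$.

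The constant vector $\lambda\mathbf 1$ is a supersolution of (3), so $\mu d_v\le s_v\le1/4$ and $y_v<1$. Hence $\phi_v\le2\varepsilon$. Now apply (14) as in the proof of Lemma 1. ∎

## Appendix C: Proof of the main theorem (Theorem 1)

Use the parameters of Algorithm 1, and put $W_H(f)=\Psi(H)^2V_H(f)$.

**Lemma 5.** *For every graph $H$, every $v\in H$ and every $f\in\mathcal F_\varepsilon$,*
$$W_H(f)\le W_{H-v}(f)\le W_H(f)+\beta\,W_{H-N[v]}(f).$$

*Proof.* If $H-v$ is not admissible, then $W_H=W_{H-v}=0$. Suppose that it is admissible. If $\lambda=\beta=1$, only the graph with no vertices is admissible. Then $H=\{v\}$, $W_H=0$ and $H-N[v]=H-v$, so the claim holds.

It remains to treat $\beta=3\lambda=C\varepsilon$. Put $R=R_{H,v}(\lambda\mathbf 1)$ and $t=(1-\lambda R)_+=\Psi(H)/\Psi(H-v)$. Then
$$1-3\lambda R\le t^3\le\frac{W_H(f)}{W_{H-v}(f)}\le t\le1 .$$
The middle inequalities follow from Theorem 2 when $t>0$, and are trivial when $t=0$.

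Theorem 2 also shows that deleting a vertex from an admissible graph $H'$ cannot decrease $\Psi(H')V_{H'}(f)$. Consequently,
$$\frac{W_{H-N[v]}(f)}{W_{H-v}(f)}\ge\frac{\Psi(H-N[v])}{\Psi(H-v)}=R .$$
The two displays give the lemma. ∎

**Upper bound in Theorem 1.** Define
$$Z_G(f)=\sum_{J\subseteq G\text{ independent}}\tau^{|J|}\,W_{G-N[J]}(f_J).$$
Then $\mathbb Ef(\pi_\varepsilon(G))=Z_G(f)/Z_G(1)$. We claim that, for every $G$, every $v\in G$ and every $f\in\mathcal F_\varepsilon$,
$$Z_{G-v}(f)\le Z_G(f)\le(1+\beta e^{2\varepsilon})\,Z_{G-v}(f).\tag{16}$$

Fix an independent set $J\subseteq G-v$, and let $H=G-N[J]$. If $v\notin H$, then $J$ contributes equally to $Z_G(f)$ and $Z_{G-v}(f)$, and $J\cup\{v\}$ is not independent. If $v\in H$, then $J$ contributes $\tau^{|J|}W_{H-v}(f_J)$ to $Z_{G-v}(f)$. In that case, $J$ and $J\cup\{v\}$ together contribute to $Z_G(f)$ the amount
$$\tau^{|J|}\Big(W_H(f_J)+\tau\,W_{H-N[v]}(f_{J\cup\{v\}})\Big)\ge\tau^{|J|}W_{H-v}(f_J).$$
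The inequality uses $\tau f_{J\cup\{v\}}\ge\beta f_J$ and Lemma 5. This proves the first half of (16) for all graphs.

For the second half, the sets avoiding $v$ contribute at most $Z_{G-v}(f)$, by Lemma 5. The sets containing $v$ contribute
$$\tau Z_{G-N[v]}(f_v)\le\beta e^{2\varepsilon}Z_{G-N[v]}(f)\le\beta e^{2\varepsilon}Z_{G-v}(f).$$
The last step applies the first half of (16) repeatedly.

Applying (16) to $f$ and to the constant function $1$ shows that $\pi_\varepsilon$ is $(\varepsilon,\widehat\varepsilon)$-stable with $\widehat\varepsilon=\log(1+\beta e^{2\varepsilon})$. Lemma 1 gives the privacy guarantee. Finally, $\widehat\varepsilon\le2\varepsilon+\beta\le(C+2)\varepsilon$ and $(e^{\widehat\varepsilon}-1)/(e^\varepsilon-1)\le\beta e^{2\varepsilon}/\varepsilon\le Ce^{2\varepsilon}$.

**Lower bound in Theorem 1.** Let $u,v$ be near-duplicates. On $\{u,v\}$, a rule keeps exactly one of them. Say that it keeps $v$ with probability at least $1/2$. The algorithm
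$$\mathcal A(I)=\mathbf 1\{v\in I\}-\mathbf 1\{u\in I\}+\mathrm{Lap}(1/\varepsilon)$$
is $\varepsilon$-DP. The pipeline outputs a value at least $1$ with probability $\frac12e^{-2\varepsilon}$ on $\{u\}$, and with probability at least $\frac14(1+e^{-2\varepsilon})$ on $\{u,v\}$. The ratio is at least $(1+e^{2\varepsilon})/2$. ∎

## Appendix D: Proofs of the lower bounds (Theorem 3)

Let $P$ and $P'$ be regular simplices of $k$ unit vectors each, centred at the origin and lying in orthogonal subspaces. Distances within a simplex exceed $\sqrt2$, while distances between the simplices equal $\sqrt2$. At threshold $\sqrt2$, the near-duplicate graph is complete bipartite. Exchanging names if necessary, assume that $\pi(P\cup P')=P$ with probability at least $1/2$.

Let $g(x)$ be the norm of the projection of $x$ onto the span of $P'$. Then $F$ counts the kept records from $P'$. For $0\le a\le k$, let $S_a$ consist of $P'$ and the first $a$ records of $P$. Maximality forces $F(\pi(S_a))\in\{0,k\}$. Put
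$$q_a=\mathbb P[F(\pi(S_a))=0].$$
Then $q_0=0$ and $q_k\ge1/2$.

**Part 1.** For deterministic $\pi$, some $a$ has $q_{a-1}=0$ and $q_a=1$. The output is at most $k/2$ with probability at least $1/2$ on $S_a$, and with probability $\frac12e^{-k\varepsilon/2}$ on $S_{a-1}$. Hence $\frac12\le\frac12e^{\widehat\varepsilon-k\varepsilon/2}+\frac14$, which rearranges to the claim.

**Part 2.** We show that $\log(1/q_a)$ spends many steps at each scale. The claim is immediate if $K>k/4$, so assume $K\le k/4$. Fix $u=4^j$ with $1\le j\le\lfloor\log_4k\rfloor$, and take $\varepsilon=u/k$. On $S_a$, the output is nonpositive with probability $\frac12e^{-h_a}$, where
$$h_a=-\log\big(q_a+(1-q_a)e^{-u}\big).$$
We have $h_0=u$ and $h_k\le\log2<u/4$. Privacy gives $|h_a-h_{a-1}|\le Ku/k$. So at least $\lfloor k/(4K)\rfloor\ge k/(8K)$ indices $a\ge1$ satisfy $h_a\in(u/4,u/2]$.

For every $a$,
$$h_a\le\min\{\log(1/q_a),\,u\}\le h_a+\log2 .$$
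Each of those indices therefore has $\log(1/q_a)\in(u/4,u)$. These intervals are disjoint for different $j$, and $q_a$ does not depend on $j$. It follows that $\lfloor\log_4k\rfloor\cdot k/(8K)\le k$, as claimed.

**Part 3.** Let $a$ be the first index with $q_a>0$. On $S_{a-1}$ the output has law $\mathcal N(k,\varepsilon^{-2})$. On $S_a$ its density is at least $q_a$ times the density of $\mathcal N(0,\varepsilon^{-2})$. These two Gaussians have Rényi divergence $\alpha k^2\varepsilon^2/2$, so
$$K\alpha\varepsilon^2\ge\frac{\alpha k^2\varepsilon^2}2-\frac\alpha{\alpha-1}\log\frac1{q_a}.$$
Dividing by $\alpha\varepsilon^2$ and letting $\alpha\to\infty$ gives $K\ge k^2/2=n^2/8$. ∎
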